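# Audit the Auctioneer: Learning to Bid Against an Arbitrary Shill

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first-price auction with max-shilling, a losing bidder is shown the larger of the real winning bid and an artificial one. Honest reports allow regret $\sqrt T$, while a bidder who discards them pays $T^{2/3}$. We ask whether the bidder can check the reports from its own feedback, and what checking costs. We show that it costs only logarithmic factors, with no model of the shill or of the competition. Along with its bids, our algorithm outputs a number $\widehat C$. With high probability, at least $\widehat C$ reports were false and the regret is $\widetilde{\mathcal O}(\sqrt T+\widehat C)$. This holds for adaptive competing bids and for a shill that sees the learner's bid. If the shill attends $A$ auctions and falsifies $C$ reports, both unknown, the regret is
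$$\widetilde{\mathcal O}\big(\sqrt T+\min\{C,(AT)^{1/3}\}\big).$$
We match this bound, up to logarithmic factors, for all $C\le A\le T$. The audit works because false reports are too high. If the auctioneer may also lower them, every learner with honest regret $\widetilde{\mathcal O}(\sqrt T)$ can be driven to regret $\widetilde\Omega(T^{3/4})$ by $\widetilde{\mathcal O}(\sqrt T)$ false reports.

## 1. Introduction

A bidder in repeated first-price auctions has two sources of information. It knows whether it received the item, and after a loss it is told the winning bid. The first source is reliable but slow, and leads to regret of order $T^{2/3}$. The second brings the regret down to $\sqrt T$, but it comes from a party that would like the competition to look strong.

Foscari, Tullii and Perchet (2026) model this conflict by *max-shilling*. The allocation is honest, but the report is the maximum of the real bid and a shill bid. They show how to debias the reports when the shill is independent of the real bid and its law is known. Their learner therefore still relies on a correct description of how the auctioneer lies.

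We ask whether the learner can check the reports instead. Can one bidding rule have regret $\sqrt T$ when the auctioneer is honest, keep the $T^{2/3}$ guarantee against every shill, and detect any shilling that harms it? The direct approach suggests not. Comparing the reported distribution with win rates to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ auctions at each of $1/\varepsilon$ bids, which is as slow as learning without reports. We show that the answer is nevertheless yes, and we determine the regret at every intermediate amount of shilling.

### 1.1. Contributions

Values are i.i.d. from an unknown distribution. Competing bids and shill bids may be chosen adaptively, and we impose no shape condition.

1. We give a polynomial-time algorithm that bids and audits at once. It outputs a lower confidence bound $\widehat C$ on the number of false reports and has regret $\widetilde{\mathcal O}(\sqrt T+\widehat C)$ (Theorem 1). Beyond the honest rate, the learner pays only for lies that it can statistically certify.

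2. We prove that the minimax regret is $\widetilde\Theta(\sqrt T+\min\{C,(AT)^{1/3}\})$, where $A$ counts the auctions attended by the shill and $C$ counts the false reports (Theorems 1 and 2). The algorithm needs neither number. In particular, it attains all of the following rates at once.

   | Reports | Minimax regret, up to logarithms |
   |---|---|
   | Honest | $\sqrt T$ |
   | Shill bids in $A$ auctions, without seeing the learner's value or bid | $\sqrt T+(AT)^{1/3}$ |
   | Shill sees every bid and falsifies $C$ reports | $\sqrt T+\min\{C,T^{2/3}\}$ |

3. We identify two limits of auditing (Theorem 4). The guarantee is impossible if reports can also be lowered. It is also incompatible with the faster rates that debiasing gives against a known independent shill.

### 1.2. Related work

The closest work is Foscari et al. (2026). They assume i.i.d. competing bids satisfying a weak reverse hazard rate (RHR) condition, and an independent shill with a known, locally regular CDF $F_S\ge\gamma$. For one active bid region, they obtain regret $\widetilde{\mathcal O}(\min\{T^{2/3},\sqrt T\gamma^{-1/4}\})$. They mention shills that depend on the bids or the history, but do not analyze them or consider testing the reports. Under their assumptions their bound can be smaller than ours. Theorem 4(ii) shows that any such gain is paid for against a correlated shill.

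The two extreme rates are known separately. Han, Zhou and Weissman (2020) obtain $\widetilde{\mathcal O}(\sqrt T)$ with honest reports and i.i.d. competition, and Huang and Huang (2025) study cross-learning with general feedback graphs. With win/loss feedback the rate is $T^{2/3}$ (Kleinberg and Leighton, 2003; Balseiro et al., 2019). Schneider and Zimmert (2023) attain it for adversarial competition and an unknown value distribution. Dai, Lin and Slivkins (2026) show that truthful interval queries suffice for $\widetilde{\mathcal O}(\sqrt T)$ regret in pricing. A losing report also places the competing bid in an interval, but here an adversary chooses one endpoint.

In corrupted bandits, an unknown corruption budget can be tolerated when the adversary does not see the current action (Lykouris et al., 2018; Gupta et al., 2019). When it does, a budget comparable to the uncorrupted regret can force linear regret (Bogunovic et al., 2021; He et al., 2022). Our adversary sees the action, but it can only raise the side observation. Work on credible and shill-proof auctions (Akbarpour and Li, 2020; Komo et al., 2024) asks which mechanisms remove the incentive to cheat, and Wang et al. (2023) study manipulated payments.

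Several of our tools are borrowed. Running one exponential-weights learner per value on shared estimates is due to Balseiro et al. (2019). The optimistic bias and its concentration analysis follow implicit exploration (Kocák et al., 2014; Neu, 2015). Logarithmic variance sums for ordered feedback appear in Alon et al. (2013) and Cesa-Bianchi et al. (2017), and changing strategy after a failed test appears in Bubeck and Slivkins (2012). Bidding through value quantiles is used, with full feedback, by Kumar et al. (2024) and Cai et al. (2026). Our lower bounds use the hidden cells of Kleinberg and Leighton (2003) and Foscari et al. (2026). Theorem 4 is a trade-off in the spirit of Lattimore (2015).

### 1.3. Technical challenges

Standard estimators read the report as an outcome: every bid below it is recorded as losing. A shill can then make the best bid look bad. If it sees the learner's bid, it can also save its lies for rounds with large importance weights. Our estimator takes outcomes only from actual losses, and uses the report only to compute the importance weight. An inflated report then makes the estimates more optimistic, and each false report has only a logarithmic effect on their average.

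A second difficulty is to cap the damage when false reports are frequent. We restrict each estimate to a window of nearby bids, so that only falsified near misses matter. Narrower windows increase the variance. The learner narrows them when its earnings fall too far below its forecasts.

Finally, the importance weights depend on the unknown value distribution and on a policy learned from the same values. We make the bid monotone in the rank of the value. Every probability that we need is then the mass of an interval, and a single uniform bound controls them all.

**Notation.** We write $F_D$ for the CDF of a distribution $D$ and $|I|$ for the length of an interval. Tildes hide polylogarithmic factors.

## 2. Model Setting

The horizon $T$ is known, and the value distribution $V$ on $[0,1]$ is not.

> **Protocol 1: First-price auctions with arbitrary max-shilling.** For $t=1,\dots,T$:
>
> 1. Knowing the whole past, the environment privately chooses the highest competing bid $b_t\in[0,1]$ and a flag $\sigma_t\in\{0,1\}$, which says whether the shill attends.
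> 2. A value $v_t\sim V$ is drawn independently of everything so far. The learner sees it and bids $p_t\in[0,1]$.
> 3. If $\sigma_t=1$, the shill chooses $s_t\in[0,1]$ knowing everything so far, including $b_t$, $v_t$ and $p_t$. Otherwise $s_t=0$.
> 4. If $p_t\ge b_t$, the learner wins and earns $r_t=v_t-p_t$. Otherwise $r_t=0$ and it observes $o_t=\max\{b_t,s_t\}$.

The report is *false* when $c_t:=\mathbf 1\{p_t<b_t<s_t\}$ equals one. We set
$$A_T=\sum_{t=1}^T\sigma_t,\qquad C_T=\sum_{t=1}^Tc_t,$$
so that $C_T\le A_T\le T$. An unrestricted shill corresponds to $\sigma_t\equiv1$. A shill is *sealed* if $s_t$ is already fixed in step 1, in which case one may take $\sigma_t=\mathbf 1\{s_t>b_t\}$. The independent shill of Foscari et al. is sealed.

The benchmark is the best map from values to bids in hindsight:
$$\mathrm{Reg}_T=\int\sup_{p\in[0,1]}\sum_{t=1}^T(v-p)\mathbf 1\{p\ge b_t\}\,dV(v)-\sum_{t=1}^Tr_t .$$
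An instance is *stochastic* if each $b_t$ is drawn from a fixed CDF $F_B$, independently of the past. For such instances, Foscari et al. use
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_p\,(v_t-p)F_B(p)-(v_t-p_t)F_B(p_t)\Big).$$
Exchanging supremum and expectation gives $R_T\le\mathbb E\,\mathrm{Reg}_T$. We prove upper bounds for $\mathrm{Reg}_T$ and lower bounds for $R_T$.

### 2.1. What an inflated report cannot hide

The main idea is visible in one round. Suppose that the learner's bid $x$ is uniform on $[0,1]$ and the competing bid is $b$. We want to estimate whether another bid $q$ would have lost. A loss at some $x\ge q$ proves that it would, without any report. If $q<b$, this evidence appears with probability $b-q$. The learner does not know $b$, so it uses the report $o$ in its place:
$$\frac{\mathbf 1\{q\le x<b\}}{o-q}\ \le\ \frac{\mathbf 1\{q\le x<b\}}{b-q}.$$
The right side has mean $\mathbf 1\{q<b\}$, and the inequality holds however $o\ge b$ was chosen.

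With this estimator, inflation can only make bids look more likely to win, so it cannot make the best bid look worse than it is. It can make bad bids look good. But a learner who follows such estimates earns less than they predict, and it observes the difference.

## 3. Upper bound

Fix $\delta\in(0,1]$. Let $L=6+\ln(T^2/\delta)$ and $\mathcal G=\{0,1/T,\dots,1\}$.

### 3.1. Bidding by rank

For $n=1,2,4,\dots$ with $n\le T$, epoch $n$ consists of rounds $n,\dots,\min\{2n-1,T\}$. Its *reference values* are $w_0=0$ and the earlier values $v_1,\dots,v_{n-1}$, sorted as $w_1\le\dots\le w_{n-1}$.

In each round the learner draws independent $\xi_t,\zeta_t$, uniform on $[0,1)$. Let $i_t$ be the number of rounds $\tau<n$ with $(v_\tau,\xi_\tau)<(v_t,\xi_t)$ in lexicographic order. The *rank* of round $t$ is
$$x_t=(i_t+\zeta_t)/n\in[0,1).$$
With the convention $w_n=1$, we have $w_{i_t}\le v_t\le w_{i_t+1}$. The conditional law $\nu$ of $x_t$ given the past is the same throughout the epoch, and it is nearly uniform.

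**Lemma 1.** *With probability at least $1-3T^2e^{-L}$, in every epoch $n$ and for every interval $I\subseteq[0,1)$,*
$$\Big|\sqrt{\nu(I)}-\sqrt{|I|}\Big|\le\theta:=2\sqrt{L/n}.$$

See Appendix A.1 for the proof. The rank will play the role of the uniform bid in Section 2.1.

### 3.2. Overview of the algorithm

Each epoch is divided into stages $j=0,1,\dots$. Stage $j$ has a window $\lambda$, a learning rate $\eta$ and an allowance $H$, given by
$$\lambda=\frac{4^{-j}}{L},\qquad \eta=\frac{2^{-j}}{\sqrt n},\qquad H=2^jL\sqrt n .$$
These satisfy
$$H=\frac L\eta=\frac{n\eta}\lambda=\sqrt{\frac{Ln}{\lambda}},\qquad n\theta\le H,\qquad \frac{n\theta}{\sqrt\lambda}=2H. \tag{1}$$

**Bids.** For each $i\in\{0,\dots,n-1\}$, the learner keeps a distribution on $\mathcal G\cap[0,w_i]$,
$$\pi_t(q\mid i)\propto\exp\Big(\eta\sum_\tau g_\tau(i,q)\Big).$$
The sum runs over the earlier rounds of the current stage, and the gains $g_\tau$ are defined below. Let $M_t=\frac1n\sum_i\pi_t(\cdot\mid i)$ and $z_t(p)=M_t([0,p))$. The learner bids the $x_t$-quantile of $M_t$:
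$$p_t=\min\{q\in\mathcal G: M_t([0,q])>x_t\}. \tag{2}$$
Since $M_t([0,w_i])\ge(i+1)/n$, we have $p_t\le w_{i_t}\le v_t$. Hence $r_t\in[0,1]$.

**Estimates.** Put $D(d)=(\sqrt d+\theta)^2+\eta$. The estimate of $\mathbf 1\{q<b_t\}$ is
$$\widehat\ell_t(q)=\frac{\mathbf 1\{p_t<b_t,\ \ z_t(q)\le x_t<z_t(q)+\lambda\}}{D\big(\min\{\lambda,\ z_t(o_t)-z_t(q)\}\big)}, \tag{3}$$
read as zero when the numerator vanishes. The report appears only in the denominator. The estimated gains and the learner's *forecast* of its own reward are
$$g_t(i,q)=(w_i-q)\big(1-\widehat\ell_t(q)\big),\qquad \widehat r_t=\frac1n\sum_{i,q}\pi_t(q\mid i)\,g_t(i,q). \tag{4}$$

**Audit.** The learner adds up the differences between forecast and reward. When the total is too large, it raises an alarm and restarts with a narrower window.

> **Algorithm 1.** Set $\widehat C=0$. At the start of each epoch, open stage $j=0$. Every stage starts with uniform distributions $\pi(\cdot\mid i)$ and with $Z=0$. In each round:
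>
> 1. Observe $v_t$, compute $x_t$, and bid according to (2).
> 2. Compute (3) and (4), update the distributions, and add $\widehat r_t-r_t$ to $Z$.
> 3. If $Z>26H$, raise an *alarm*: add $2H/L$ to $\widehat C$, close the stage, and open stage $j+1$.

A round takes $\mathcal O(T^2)$ arithmetic operations. The next two lemmas hold for all stages on one event of probability at least $1-\delta$, constructed in Appendix A.3.

**Lemma 2.** *The regret over the rounds of a stage is at most $37H$.*

**Lemma 3.** *If a stage ends in an alarm, then it contains more than $2H/L$ false reports, and the shill attended more than $H^3/(2Ln)$ of its rounds.*

Every increase of the allowance within an epoch is therefore backed by evidence of shilling. Summing over the stages gives the main result, which is proved in Appendix A.6.

**Theorem 1 (Upper bound).** *For every $V$ and every environment in Protocol 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
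$$\mathrm{Reg}_T\le37L\big(4\sqrt T+\widehat C\big)\qquad\text{and}\qquad \widehat C\le\min\Big\{C_T,\ 25\big(A_TT/L^2\big)^{1/3}\Big\}.$$
*In particular, if $T\ge2$, $\delta=1/T$, $\mathbb EA_T\le A$ and $\mathbb EC_T\le C$, then*
$$\mathbb E\,\mathrm{Reg}_T=\mathcal O\Big(\sqrt T\log T+\min\big\{C\log T,\ (AT\log T)^{1/3}\big\}\Big).$$

Since $A_T\le T$, the regret is $\widetilde{\mathcal O}(T^{2/3})$ against every shill. The theorem also provides a test. Outside an event of probability $\delta$, an honest auctioneer triggers no alarm, and a shill that triggers no alarm leaves the regret at most $148L\sqrt T$.

## 4. Lower Bounds

Both terms of the minimum in Theorem 1 are needed. This is already true for stochastic competition and a learner who knows $A$ and $C$.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. For all $0\le C\le A\le T$ and every learner, there is a stochastic instance with a constant value, $\mathbb EA_T\le A$ and $\mathbb EC_T\le C$, on which*
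$$R_T\ge c\Big(\sqrt T+\min\{C,(AT)^{1/3}\}\Big).$$
*If $C=A$, the shill can be taken to be sealed.*

*Sketch of Proof.* We start from a flat utility and plant a bump of height $\varepsilon$ in one of $N$ cells, each of probability about $\varepsilon$. The shill attends when the competing bid lies in a cell, which happens in about $TN\varepsilon$ rounds. If it sees the learner's bid, it needs to lie only in the planted cell and in the learner's cell, which takes about $T\varepsilon$ false reports. The feedback is then informative only when the learner bids in the planted cell. So the regret is of order $T\varepsilon$ whenever $\varepsilon\lesssim\sqrt{N/T}$. The constraints allow $T\varepsilon\asymp\min\{C,(AT)^{1/3}\}$. Appendix B.2 gives the full proof.

**Corollary 3.** *Under the constraints $\mathbb EA_T\le A$ and $\mathbb EC_T\le C$, the minimax regret is $\widetilde\Theta(\sqrt T+\min\{C,(AT)^{1/3}\})$. Algorithm 1 attains it for all $C\le A\le T$ simultaneously.*

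One could hope to audit arbitrary lies in the same way. One could also hope to verify a stated shill model and then debias the reports. Neither can be done without a polynomial loss.

**Theorem 4 (Limits of auditing).** *There are an absolute constant $c>0$ and a fixed CDF $F_0$, satisfying the weak RHR condition of Foscari et al., such that the following hold.*

*(i) Suppose that a learner has $R_T\le R$ for $F_B=F_0$, every constant value and honest reports, where $1\le R\le cT^{2/3}$. Allow the auctioneer to report any $o_t\in(p_t,1]$ after a loss. Then there is a stochastic instance with $\mathcal O(R)$ false reports in expectation on which $R_T\ge cT/\sqrt R$.*

*(ii) Let $S$ be $0$ with probability $\gamma<1$ and uniform on $[3/4,1]$ otherwise, and put $\kappa=1-\gamma$. Suppose that a learner has $R_T\le R$ for $F_B=F_0$, every constant value and an independent shill with law $S$, where $1/\kappa\le R\le c\kappa^{1/3}T^{2/3}$. Then there is an instance with i.i.d. pairs $(b_t,s_t)$ and $s_t\sim S$ on which $R_T\ge cT\sqrt{\kappa/R}$.*

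*Sketch of Proof.* We tilt the flat utility so that $N\asymp\kappa/\varepsilon$ cells are suboptimal by order $\varepsilon$, taking $\kappa=1$ in part (i). A learner with regret $R$ visits some cell only $\mathcal O(R/\kappa)$ times. We plant a bump there and choose the reports so that bids elsewhere reveal nothing. For $\varepsilon\asymp\sqrt{\kappa/R}$, the learner misses the bump with constant probability. Appendix B.3 gives the full proof.

Taking $R=\widetilde\Theta(\sqrt T)$ in part (i), we find that $\widetilde{\mathcal O}(\sqrt T)$ two-sided lies cause regret $\widetilde\Omega(T^{3/4})$. By Theorem 1, the same number of inflated reports leaves the regret at $\widetilde{\mathcal O}(\sqrt T)$.

In part (ii), Algorithm 1 has regret $\widetilde{\mathcal O}(\kappa^{1/3}T^{2/3})$ on both instances. Improving on this rate by a factor $K$ on the first instance costs a factor $\sqrt K$ on the second. For example, let $\gamma\le1/2$, and suppose that the debiasing rate $\sqrt T\gamma^{-1/4}$ is polynomially smaller than $T^{2/3}$. A learner attaining that rate has regret $\widetilde\Omega(T^{3/4}\gamma^{1/8})$ on the second instance, which is worse than ignoring the reports. That instance has the same shill law, but it satisfies neither independence nor the RHR condition, so there is no conflict with Foscari et al.

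## 5. Conclusion

A single bidder can use losing-side reports without trusting them. Because a shill can only raise a report, the bidder can arrange for every lie to make its estimates optimistic, and can compare those estimates with its earnings. This gives the optimal regret, up to logarithms, at every amount of shilling, together with a certificate of the manipulation. Setting $v_t\equiv1$ and reading $1-p_t$ as a price gives the same upper bound for a seller whose departing buyers may understate their valuations. Our analysis uses i.i.d. values that are independent of the current competing bid. Adversarial values and the exact logarithmic factors are left open.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 1

For $n=1$ the law $\nu$ is uniform, so let $n\ge2$. The variables $U_\tau=V([0,v_\tau))+\xi_\tau V(\{v_\tau\})$ are i.i.d. uniform. Almost surely they are ordered like the pairs $(v_\tau,\xi_\tau)$. Hence the $\nu$-masses of the blocks $[i/n,(i+1)/n)$ are the $n$ spacings of $U_1,\dots,U_{n-1}$.

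For $1\le k<n$, the mass $Y$ of $k$ consecutive blocks is distributed as the $k$-th smallest of $n-1$ uniform variables. Thus $\mathbb P(Y\le y)=\mathbb P(X\ge k)$ for $X\sim\mathrm{Bin}(n-1,y)$. Chernoff's bound and the inequality $\mathrm{kl}(a,y)\ge(\sqrt a-\sqrt y)^2$ show that each of the events
$$\sqrt X\ge\sqrt{\mathbb EX}+\sqrt L,\qquad \sqrt X\le\sqrt{\mathbb EX}-\sqrt L$$
has probability at most $e^{-L}$. Apply this with $\sqrt{(n-1)y}=\sqrt k\mp\sqrt L$. If no such $y\in[0,1]$ exists, the corresponding deviation of $Y$ is impossible. Except with probability $2e^{-L}$, we obtain $|\sqrt{(n-1)Y}-\sqrt k|\le\sqrt L$, and hence
$$\big|\sqrt{nY}-\sqrt k\big|\le\sqrt L+1 .$$
This also holds for $k\in\{0,n\}$. There are at most $n^2$ nonempty unions of consecutive blocks in an epoch, and $\sum_n2n^2\le3T^2$.

An interval $I$ contains a union of at least $n|I|-2$ consecutive blocks and lies in a union of at most $n|I|+2$. Since $L\ge6$,
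$$\big|\sqrt{n\nu(I)}-\sqrt{n|I|}\big|\le\sqrt L+1+\sqrt2\le2\sqrt L. \qquad\square$$

On the event of Lemma 1 we have $|\nu(I)-|I||\le2\theta$ for all intervals. Integrating over level sets gives
$$\Big|\int\psi\,d\nu-\int_0^1\psi(x)\,dx\Big|\le2\theta\qquad\text{for all nondecreasing }\psi:[0,1)\to[0,1]. \tag{5}$$

### A.2. Estimates for one round

Let $\mathbb E_t$ condition on everything up to and including step 1 of round $t$ in Protocol 1. This fixes $M_t$, $b_t$ and $\sigma_t$, while $x_t$ has law $\nu$. Put
$$\beta_t=z_t(b_t),\qquad d_t(q)=\min\{\lambda,(\beta_t-z_t(q))_+\}.$$
By (2), the learner loses exactly when $x_t<\beta_t$. An honest report would therefore give the estimate
$$\ell^\circ_t(q)=\frac{\mathbf 1\{z_t(q)\le x_t<z_t(q)+d_t(q)\}}{D(d_t(q))},$$
which vanishes for $q\ge b_t$. Let $r_t^\circ$ be the forecast (4) computed with $\ell^\circ_t$ in place of $\widehat\ell_t$. Define also
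$$Y_t=\sum_qM_t(q)\,\ell^\circ_t(q)^2,\qquad \Delta_t=\sum_{q<b_t:\ M_t([q,b_t))<\lambda}M_t(q)\,\ell^\circ_t(q).$$
None of these four quantities depends on $s_t$.

**Lemma 4.** *In every round,*
$$0\le\widehat\ell_t\le\ell^\circ_t\le1/\eta,\qquad \widehat r_t-r^\circ_t\le c_t\Delta_t,\qquad \Delta_t\le L. \tag{6}$$
*On the event of Lemma 1, we also have:*

*(a) $\mathbb E_t[\ell^\circ_t(q)+\eta\,\ell^\circ_t(q)^2]\le\mathbf 1\{q<b_t\}$ for all $q\in\mathcal G$;*

*(b) $\mathbb E_tY_t\le2/\lambda$ and $\mathbb E_t\Delta_t\le\lambda$;*

*(c) $\mathbb E_t[r^\circ_t-r_t]\le18H/n$ and $\mathbb E_t[(r^\circ_t-r_t)^2]\le5/\lambda$.*

*Proof.* We drop the index $t$.

**Pathwise bounds.** First, $1/\eta\le T$. This is clear for $j=0$. For $j\ge1$, the previous stage ended in an alarm, and each increment of $Z$ is at most one. Hence $13H<n$ and $1/\eta=H/L\le n$. Comparison with an integral now gives
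$$\sum_{q<b}\frac{M(q)}{M([q,b))+\eta}\le\int_0^1\frac{dy}{y+\eta}\le\ln(1+T)\le L. \tag{7}$$
For $q<b$ we have $d(q)=\min\{\lambda,M([q,b))\}$ and $D(d(q))\ge d(q)+\eta$. So (7) gives $\Delta\le L$, as well as
$$\sum_{q<b}\frac{M(q)}{D(d(q))}\le\frac1\lambda+L\le\frac2\lambda. \tag{8}$$

The estimates $\widehat\ell(q)$ and $\ell^\circ(q)$ have the same numerator. After a loss $z(o)\ge\beta$, so $\widehat\ell\le\ell^\circ\le1/\eta$. Their denominators agree if the report is true or if $\beta-z(q)\ge\lambda$. Since $0\le w_i-q\le1$ on the support of $\pi(\cdot\mid i)$, it follows that $\widehat r-r^\circ\le c\Delta$. This proves (6).

**Parts (a) and (b).** Fix $q<b$. Write $D_q=D(d(q))$ and $\nu_q=\nu([z(q),z(q)+d(q)))$. Lemma 1 gives $\nu_q\le D_q-\eta$. Hence
$$\mathbb E_t[\ell^\circ(q)+\eta\ell^\circ(q)^2]=\frac{\nu_q(D_q+\eta)}{D_q^2}\le1 ,$$
which proves (a). Also $\mathbb E_t\ell^\circ(q)^2\le1/D_q$, so (8) gives $\mathbb E_tY\le2/\lambda$. The bids appearing in $\Delta$ have total $M$-mass less than $\lambda$, as one sees by considering the smallest of them. Together with (a), this gives $\mathbb E_t\Delta\le\lambda$.

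**Part (c).** We compare both $r$ and $r^\circ$ with
$$G=\frac1n\sum_i\sum_{q\ge b}\pi(q\mid i)(w_i-q).$$
Let $w(x)=w_{\lfloor nx\rfloor}$, and let $p(x)$ be the quantile function in (2). The function $\rho(x)=\pi([b,1]\mid\lfloor nx\rfloor)$ takes values in $[0,1]$ and has integral $1-\beta$. Since $w$ is nondecreasing, $\int_0^1w\rho\le\int_\beta^1w$. Moreover, $\sum_{q\ge b}qM(q)=\int_\beta^1p$. Therefore $G\le\int_\beta^1(w-p)$.

At rank $x$, the reward is at least $(w(x)-p(x))\mathbf 1\{x\ge\beta\}$. Applying (5) to $w(x)\mathbf 1\{x\ge\beta\}$ and to $p(x)\mathbf 1\{x\ge\beta\}$ yields
$$\mathbb E_tr\ge G-4\theta .$$

Now fix $q<b$ and let $y=\sqrt{d(q)}+\theta$. Lemma 1 gives $y-2\theta\le\sqrt{\nu_q}\le y$. Thus $D_q-\nu_q\le4\theta y+\eta\le4\theta\sqrt{D_q}+\eta$. By Cauchy–Schwarz and (8),
$$\mathbb E_tr^\circ\le G+\sum_{q<b}M(q)\Big(1-\frac{\nu_q}{D_q}\Big)\le G+4\theta\sqrt{\frac2\lambda}+\frac{2\eta}\lambda .$$
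Using (1), we get $n\,\mathbb E_t[r^\circ-r]\le(4+8\sqrt2+2)H\le18H$.

Finally, $|r^\circ-r|\le1+\sum_qM(q)\ell^\circ(q)$. By Jensen's inequality, $(r^\circ-r)^2\le2+2Y$. Its conditional mean is at most $2+4/\lambda\le5/\lambda$. $\square$

### A.3. The good event

Fix a stage, and let $(X_t)$ be adapted with $\eta X_t\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, the process
$$\exp\sum_t\big(\eta X_t-\eta\,\mathbb E_tX_t-\eta^2\,\mathbb E_tX_t^2\big),$$
started at the beginning of the stage, is a nonnegative supermartingale. The stage begins and ends at stopping times, and $\eta$ is known at its start. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum_tX_t\le\sum_t\mathbb E_t[X_t+\eta X_t^2]+H. \tag{9}$$
From here through Appendix A.5, sums over $t$ run over the rounds of the stage, of which there are at most $n$.

We apply (9) to $\ell_t^\circ(q)$ for each $q\in\mathcal G$, and to $\eta Y_t$, $r_t^\circ-r_t$ and $\sigma_t\Delta_t$. All of these satisfy $\eta X_t\le1$. There are at most $T$ nonempty stages. Including Lemma 1, the total failure probability is at most
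$$\big(T(T+4)+3T^2\big)e^{-L}\le8e^{-6}\delta\le\delta .$$

On the remaining event we use Lemma 4 and (1), noting that $X+\eta X^2\le2X$ for $0\le X\le1/\eta$. In every stage this gives
$$\sum_t\ell^\circ_t(q)\le\sum_t\mathbf 1\{q<b_t\}+H\quad(q\in\mathcal G),\qquad \eta\sum_tY_t\le5H, \tag{10}$$
$$\sum_t(r^\circ_t-r_t)\le24H,\qquad \sum_t\sigma_t\Delta_t\le2\lambda\sum_t\sigma_t+H. \tag{11}$$

### A.4. Proof of Lemma 2

Let $W(p)=\sum_t\mathbf 1\{p\ge b_t\}$ and $\Phi(v)=\sup_p(v-p)W(p)$. The regret of the stage is $\int\Phi\,dV-\sum_tr_t$.

The function $\Phi$ is nondecreasing with values in $[0,n]$. A fresh value with rank $x$ is at most $w_{\lfloor nx\rfloor+1}$. So (5) and (1) give
$$\int\Phi\,dV\le\frac1n\sum_{i=1}^n\Phi(w_i)+2n\theta\le\frac1n\sum_{i=0}^{n-1}\Phi(w_i)+1+2H .$$

Rounding a bid $p\le w_i$ up to the grid preserves its wins and costs at most $1/T$ per win. If the rounded bid exceeds $w_i$, then $(w_i-p)W(p)\le1$. Combining these facts with $\widehat\ell_t\le\ell_t^\circ$ and (10),
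$$\Phi(w_i)\le1+\max_{q\in\mathcal G,\,q\le w_i}(w_i-q)W(q)\le1+H+\max_{q\in\mathcal G,\,q\le w_i}\sum_tg_t(i,q).$$

We have $\eta g_t\le1$. Applying $e^y\le1+y+y^2$ to the normalizing constants of the exponential weights gives
$$\max_q\sum_tg_t(i,q)\le\frac{\ln(T+1)}\eta+\sum_t\sum_q\pi_t(q\mid i)\big(g_t(i,q)+\eta\,g_t(i,q)^2\big).$$
Also $g_t(i,q)^2\le1+\ell^\circ_t(q)^2$. By (1) and (10), the average over $i$ of the right side is at most
$$H+\sum_t\widehat r_t+\eta n+\eta\sum_tY_t\le\sum_t\widehat r_t+7H .$$

The stopping rule gives $\sum_t(\widehat r_t-r_t)\le26H+1$. Adding these bounds, the regret of the stage is at most $36H+3\le37H$. $\square$

### A.5. Proof of Lemma 3

At an alarm, (6) and (11) give
$$26H<\sum_t(\widehat r_t-r_t)\le24H+\sum_tc_t\Delta_t .$$
Thus $\sum_tc_t\Delta_t>2H$. Since $\Delta_t\le L$, we get $\sum_tc_t>2H/L$.

Since $c_t\le\sigma_t$, the second bound in (11) gives $2\lambda\sum_t\sigma_t>H$. By (1), $1/\lambda=H^2/(Ln)$, so $\sum_t\sigma_t>H^3/(2Ln)$. $\square$

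### A.6. Proof of Theorem 1

We work on the good event. The total regret is at most the sum of the stage regrets. The allowances of the initial stages of the epochs sum to $L\sum_n\sqrt n\le4L\sqrt T$. Every other stage follows an alarm, and its allowance is $L$ times the amount that this alarm added to $\widehat C$. Lemma 2 therefore gives $\mathrm{Reg}_T\le37L(4\sqrt T+\widehat C)$.

The stages are disjoint, so the first part of Lemma 3 gives $\widehat C\le C_T$. By its second part, every alarm in epoch $n$ has $H<(2A_TLn)^{1/3}$. Allowances double within an epoch, so
$$L\widehat C\le\sum_n4(2A_TLn)^{1/3}\le\frac{4\cdot2^{1/3}}{1-2^{-1/3}}(A_TLT)^{1/3}\le25(A_TLT)^{1/3}.$$

For the bound in expectation, note that $\mathrm{Reg}_T\le T$ always. Then apply Jensen's inequality to the concave function $(A,C)\mapsto\min\{LC,25(ALT)^{1/3}\}$. $\square$

## Appendix B. Proofs of Section 4

### B.1. The hard instances

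Define
$$F_0(p)=\begin{cases}p/3,&0\le p\le1/4,\\[2pt] \dfrac1{24(1-2p)},&1/4\le p\le3/8,\\[6pt] (4p-1)/3,&3/8\le p\le1.\end{cases}$$
This CDF has a continuous density $f_0\ge1/3$. On the three pieces, $p+F_0(p)/f_0(p)$ equals $2p$, $1/2$ and $2p-1/4$. It is nondecreasing, which is the weak RHR condition. Moreover,
$$(1/2-p)F_0(p)\le1/48,\qquad\text{with equality on }[1/4,3/8]. \tag{12}$$
On $[1/4,1/3]$ we have $f_0\le3/4$ and $1/12\le F_0\le1/8$.

Take an integer $N\ge1$ and $h,\varepsilon>0$ with $Nh\le1/12$ and $\varepsilon\le h/12$. For $a=1,\dots,N$, define the cell
$$I_a=[\,1/4+(a-1)h,\ 1/4+ah\,)\subseteq[1/4,1/3].$$
Let $e_a$ be the symmetric tent function of height $\varepsilon$ supported on $I_a$, and put $F_a=F_0+e_a$. This is a CDF, because its density satisfies $f_a\ge f_0-2\varepsilon/h>0$. At the midpoint $p$ of $I_a$,
$$(1/2-p)F_a(p)\ge1/48+\varepsilon/6. \tag{13}$$

Write $\mu_a$ for the law with CDF $F_a$, for $a=0,\dots,N$, and write $\mathsf U$ for the uniform law on $[3/4,1]$. Every $\mu_a$ restricts to $\frac13\mathsf U$ on $[3/4,1]$, and gives each cell mass at most $3h/4$.

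Instance $a$ will have a constant value, competing bids drawn from $\mu_a$, and the same reporting rule in every round. Let $Q_{a,p}$ be the law of the feedback at bid $p$. It lives on $\{\mathrm{win}\}\cup[0,1]$. We call the family *masked* if, for all $a\ge1$,
$$Q_{a,p}=Q_{0,p}+e_a(p)\,(\delta_{\mathrm{win}}-\mathsf U)\ \text{ for all }p,\qquad Q_{a,p}\ge\tfrac14\mathsf U\ \text{ for }p\in I_a .$$
Let $\mathbb P_a$ be the law of the learner's transcript in instance $a$, and let $\mathbb E^a$ be the corresponding expectation. Let $T_a$ be the number of bids in $I_a$.

**Lemma 5.** *For a masked family, $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\varepsilon\sqrt{8\,\mathbb E^0T_a}$.*

*Proof.* The feedback laws agree for $p\notin I_a$. For $p\in I_a$, we have $Q_{a,p}\ge\frac1{12}\delta_{\mathrm{win}}+\frac14\mathsf U$. Hence
$$\mathrm{KL}(Q_{0,p}\|Q_{a,p})\le\chi^2(Q_{0,p}\|Q_{a,p})\le(12+4)\varepsilon^2 .$$
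The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le16\varepsilon^2\,\mathbb E^0T_a$, and Pinsker's inequality finishes the proof. $\square$

### B.2. Proof of Theorem 2

**The honest term.** This is the standard two-point bound. Let $v\equiv1$, with no shill. Let $b\in\{0,1/2\}$ with $\mathbb P(b=0)=1/2\pm\alpha$, where $\alpha=1/(8\sqrt T)$. In the first case every bid $p\ge1/2$ has regret at least $\alpha$. In the second case every bid $p<1/2$ does. The two laws of $(b_1,\dots,b_T)$ have divergence at most $32\alpha^2T=1/2$, and hence total variation at most $1/2$. The two regrets sum to at least $\alpha T/2$, so one of them is at least $\sqrt T/32$.

**Parameters.** It remains to prove a bound of order $X=\min\{C,(AT)^{1/3}\}$ when $X\ge\sqrt T$. Take
$$v\equiv\frac12,\qquad N=\Big\lfloor\frac{2X^2}T\Big\rfloor,\qquad h=\frac X{24T},\qquad \varepsilon=\frac h{12}.$$
Then $N\ge\max\{2,X^2/T\}$ and $Nh\le X^3/(12T^2)\le A/(12T)\le1/12$. In every instance, the shill attends exactly when $b_t\in J:=\bigcup_aI_a$. Hence $\mathbb EA_T\le\frac34NhT\le A$.

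**A shill that sees the bid.** When it attends in instance $a$, the shill draws $s_t\sim\mathsf U$ if $p_t$ and $b_t$ lie in the same cell. Otherwise it sets $s_t=F_0^{-1}(F_a(b_t))$. This map never decreases its argument, is the identity outside $I_a$, and carries $\mu_a|_{I_a}$ to $\mu_0|_{I_a}$. In instance $0$ it is the identity everywhere.

To compare $Q_{a,p}$ with $Q_{0,p}$, only competing bids in $I_a$ matter. There are three cases.

- If $p$ is to the left of $I_a$, these bids produce reports distributed as $\mu_0|_{I_a}$ in both instances.
- If $p$ is to the right of $I_a$, they produce wins, with the same total mass in both instances.
- If $p\in I_a$, each produces either a win or a report from $\mathsf U$. Instance $a$ moves mass $e_a(p)$ from the second outcome to the first.

Competing bids in $[3/4,1]$ give $Q_{a,p}\ge\frac13\mathsf U$ for $p\in I_a$. The family is therefore masked. A report can be false only if $b_t$ lies in $I_a$ or in the cell of $p_t$. Since $b_t$ is independent of $p_t$, we get $\mathbb EC_T\le\frac32hT\le C$.

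**A sealed shill.** If $C=A$, let the shill instead draw $s_t\sim\mathsf U$ whenever it attends. Then
$$Q_{a,p}=F_a(p)\,\delta_{\mathrm{win}}+\mu_a\big(J\cap(p,1]\big)\,\mathsf U+\mu_0|_{(p,1]\setminus J}.$$
The signed measure $\mu_a-\mu_0$ is supported in $J$ and gives $(p,1]$ mass $-e_a(p)$. So this family is also masked, and $\mathbb EC_T\le\mathbb EA_T\le C$.

**Regret.** For either shill, $\sum_a\mathbb E^0T_a\le T$. Lemma 5 and Jensen's inequality give
$$\frac1N\sum_{a=1}^N\mathbb E^aT_a\le\frac TN+T\varepsilon\sqrt{\frac{8T}N}\le\frac T2+\frac{\sqrt8}{288}\,T\le\frac{3T}4 .$$
By (12) and (13), each bid outside $I_a$ has regret at least $\varepsilon/6$ in instance $a$. Some instance therefore has $R_T\ge T\varepsilon/24=X/6912$. $\square$

### B.3. Proof of Theorem 4

Set $\kappa=1$ in part (i). In both parts take
$$N=\big\lceil16\sqrt{\kappa R}\,\big\rceil,\qquad h=\frac1{12N},\qquad \varepsilon=\frac{\kappa h}{12}=\frac\kappa{144N},\qquad v\equiv\frac12+\frac\varepsilon{12}.$$
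Since $\kappa R\ge1$, we have $N\le17\sqrt{\kappa R}$, and hence $\varepsilon\ge\sqrt{\kappa/R}\,/2448$. Instance $0$ is the one on which the learner is assumed to have regret at most $R$. Call a bid *low* if it is at most $1/3$.

**Reports for part (i).** In instance $a$ and at bid $p$, the measures
$$\mu_a|_{(p,1]}\qquad\text{and}\qquad\mu_0|_{(p,1]}-e_a(p)\,\mathsf U$$
have the same mass. The second is nonnegative and supported in $(p,1]$. For $p\in I_a$ it dominates $(\frac13-\varepsilon)\mathsf U\ge\frac14\mathsf U$. After a loss, the auctioneer draws its report from a maximal coupling of these two measures, conditionally on $b_t$. This family is masked.

The probability of a false report in one round is at most the mass of $(\mu_0-\mu_a)_+$, which is $\varepsilon$. It is zero unless the bid is low.

**Reports for part (ii).** We have $f_a\ge f_0-\kappa/6\ge\gamma f_0$. So we may give $(b_t,s_t)$ the joint law
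$$\gamma\,\mu_0\otimes\delta_0+(\mu_a-\gamma\mu_0)\otimes\mathsf U .$$
Its marginals are $\mu_a$ and the law of $S$, and for $a=0$ they are independent. It differs from the law in instance $0$ by $(\mu_a-\mu_0)\otimes\mathsf U$, which is supported where $s>b$. Hence $Q_{a,p}-Q_{0,p}=e_a(p)(\delta_{\mathrm{win}}-\mathsf U)$. For $p\in I_a$,
$$Q_{a,p}\ge\frac\gamma3\,\mathsf U+\kappa\,\mu_0\big((\tfrac13,\tfrac34)\big)\,\mathsf U=\Big(\frac\gamma3+\frac{13\kappa}{24}\Big)\mathsf U\ge\frac14\mathsf U .$$
This family is masked as well.

**Regret.** In instance $a$, the utility of bid $p$ is $(1/2-p)F_a(p)+\frac\varepsilon{12}F_a(p)$. In instance $0$, bid $3/8$ earns $1/48+\varepsilon/72$, while a low bid earns at most $1/48+\varepsilon/96$. The number $T_{\mathrm{low}}$ of low bids therefore satisfies $\mathbb E^0T_{\mathrm{low}}\le288R/\varepsilon$.

Put $m=1152R/\varepsilon$ and $E=\{T_{\mathrm{low}}\le m\}$. Markov's inequality gives $\mathbb P_0(E)\ge3/4$. Also $m\le1152\cdot2448\,R^{3/2}\kappa^{-1/2}\le T/2$ when $c$ is small enough.

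Choose $a$ with $\mathbb E^0T_a\le288R/(\varepsilon N)$. By Lemma 5,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)^2\le\frac{2304R\varepsilon}N=\frac{16\kappa R}{N^2}\le\frac1{16}.$$
Thus $\mathbb P_a(E)\ge1/2$. By (12) and (13), every bid that is not low has regret at least $\varepsilon/12$ in instance $a$. On $E$ there are at least $T/2$ such bids, so
$$R_T\ge\frac{\varepsilon T}{48}\ge cT\sqrt{\kappa/R}.$$

It remains to bound the number of false reports in part (i). Let the auctioneer become honest after it has handled $\lfloor m\rfloor$ low bids. The interaction is unchanged until another low bid is placed, and at that point $E$ has already failed. So $\mathbb P_a(E)$ is unchanged and the regret bound still holds. The expected number of false reports is now at most $m\varepsilon=1152R$. $\square$
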